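# Alternating Minimization of Jointly Convex Bregman Distances in Any Number of Blocks, with Applications to Row-Action Multiprojection Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Byrne and Censor treat inconsistent convex feasibility problems by minimizing a sum of jointly convex Bregman distances. Their convergence theorem concerns alternation between two blocks of variables, and it requires all projections to be renewed together.

We extend it to any number of blocks, coupled in pairs by such distances along an arbitrary directed graph. We assume that a minimizer exists, that the iterates stay in the open zones, and that each block is determined by the arguments it supplies to the distances. For separable distances the minimizers may lie on the boundary. Nonseparable distances need essentially smooth kernels and a minimizer inside their zones. For every fixed cyclic order the iterates then converge to a minimizer, and the error in value after $n$ sweeps is at most $4K/n$, where $K$ measures the initial error. The constant $4$ holds for all graphs, orders and distances. Under independent random selection the iterates converge almost surely. With almost cyclic selection, four blocks can converge to a point that is not a minimizer. As applications we obtain randomized row-action forms of all four Byrne–Censor algorithms, and a deterministic one when the distances are weighted copies of common scalar distances and there is no hard constraint.

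# 1 Introduction

Suppose that closed convex sets $C_1,\dots,C_I$ in $R^J$ describe constraints that may contradict one another. A natural substitute for a common point is a minimizer of a proximity function such as

$$F(x)=\sum_{i=1}^I\ \inf_{p\in C_i}D_{f_i}(p,x),\qquad D_f(p,q)=f(p)-f(q)-\langle\nabla f(q),p-q\rangle. \tag{1.1}$$

Byrne and Censor [6, Theorem 3.1 and Section 4] collect the $I$ projections into one block and regard $x$ as a second block. They then apply the alternating minimization method of Csiszár and Tusnády [9]. For separable, jointly convex distances their iterates converge to a minimizer, even if it lies on the boundary of the zones.

We ask what happens when there are more than two blocks, any two of which may be coupled by a Bregman distance. The answer depends on the *control*, the rule that selects the next block. Three rules are of interest: (1) a fixed cyclic order; (2) independent random choices; (3) an almost cyclic order, in which each block is visited with bounded gaps. Under the assumptions of Section 2 we prove convergence to a minimizer, with a rate, in cases (1) and (2). We show that it fails in case (3).

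The closest earlier work is on two blocks. Bauschke, Combettes and Noll [2] allow nonseparable distances and convex penalties in place of sets, with a minimizer inside the zone. Léger and Aubin-Frankowski [15] derive rates from the five-point property, and Noll [17] treats nonconvex definable sets.

For more blocks, Tseng [20] analyzes cluster points. Beck and Tetruashvili [3] obtain rates for cyclic methods that involve Lipschitz constants and the number of blocks. Xu and Yin [21] prove convergence of the iterates under smoothness and Kurdyka–Łojasiewicz hypotheses. Bolte and Pauwels [5] show that smooth convexity alone does not make block minimization converge. When every coupling is a multiple of one squared norm, one can use nonexpansiveness in a maximum norm, as in [4], but that argument is not available for general Bregman distances.

Among Bregman methods, the incremental scheme of Latafat et al. [14] converges on convex problems under random sampling. Its cyclic theory assumes kernels defined on the whole space and a Kurdyka–Łojasiewicz inequality. Chen, Fan and So [7] reach the boundary for Bregman proximal methods with subanalytic objectives. In what follows the convex sets need not be tame, the gradients need not be Lipschitz, and the minimizer need not be unique.

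We use three tools. The first is the pair of three-point and four-point properties of [9]. That joint convexity yields the second of these is due to Eggermont and LaRiccia [10]. The second tool is a set of Lagrange multipliers, which lets us apply both properties edge by edge, although a block minimizes no single edge term. The third is a midpoint inequality, Lemma 3.2, which compares values of the edge terms taken at different times.

# 2 The network formulation

A *kernel* with *zone* $S$ is a function $f$ with the following properties. The set $S$ is nonempty, open and convex, and $f$ is continuous on $\overline S$. On $S$, $f$ is twice continuously differentiable with positive definite Hessian. Finally, $D_f$ is jointly convex on $S\times S$.

We extend $D_f$ to its lower semicontinuous hull, which is $+\infty$ off $\overline S\times\overline S$. The hull is convex, vanishes on the diagonal of $\overline S\times \overline S$, and is given by (1.1) on $\overline S\times S$. In one dimension it is the extended distance of [6, Appendix A].

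Let $x=(x_1,\dots,x_m)$ be a vector of finite-dimensional blocks, and let $\phi_i$ be a closed proper convex function of $x_i$. We are given finitely many *edges*. An edge $e$ has a tail block $u(e)$, a head block $v(e)\ne u(e)$, a kernel $f_e$ with zone $S_e$ and distance $D_e$, and two linear maps

$$p_e(x)=A_ex_{u(e)},\qquad q_e(x)=B_ex_{v(e)}.$$

Parallel edges and directed cycles are allowed. We write $\mathrm{out}(i)$ and $\mathrm{in}(i)$ for the sets of edges with tail $i$ and with head $i$. The function to be minimized is

$$\Theta(x)=\sum_{i=1}^m\phi_i(x_i)+\sum_e D_e\big(p_e(x),q_e(x)\big). \tag{2.1}$$

An edge is *scalar* if its zone is an interval. A separable distance is represented by parallel scalar edges, one for each coordinate. Let $X^\circ$ be the set of $x$ for which all $\phi_i(x_i)$ are finite and $p_e(x),q_e(x)\in S_e$ for all $e$.

**Assumption 2.1** For each $i$, the maps $A_e$, $e\in\mathrm{out}(i)$, and $B_e$, $e\in\mathrm{in}(i)$, have no common nonzero null vector.

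**Assumption 2.2 (Zone consistency)** The set $X^\circ$ is nonempty. For $x\in X^\circ$ and each $i$, the minimum of $\Theta$ over block $i$, with the other blocks fixed, is attained at a point $T_ix\in X^\circ$.

**Assumption 2.3** The function $\Theta$ has a minimizer $\hat x$. For each nonscalar edge, $p_e(\hat x)$ and $q_e(\hat x)$ lie in $S_e$, and $f_e$ is essentially smooth, that is, $\|\nabla f_e\|\to\infty$ at every boundary point of $S_e$.

For separable distances, Assumption 2.3 asks only that a minimizer exist. We do not treat boundary minimizers for nonseparable distances. Pauwels [18] describes the obstruction that arises there for nonpolyhedral zones.

Put $\Theta^*=\Theta(\hat x)$. All edge terms are finite and continuous near a point of $X^\circ$, so the subdifferential sum and chain rules apply [19, Theorems 23.8 and 23.9]. Hence there are subgradients $\xi_i\in\partial\phi_i(\hat x_i)$ and $(\alpha_e,\beta_e)\in\partial D_e(p_e(\hat x),q_e(\hat x))$ with

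$$\xi_i+\sum_{e\in\mathrm{out}(i)}A_e^T\alpha_e+\sum_{e\in\mathrm{in}(i)}B_e^T\beta_e=0\quad\text{for all } i. \tag{2.2}$$

Let $\psi_i$ and $H_e$ be obtained from $\phi_i$ and $D_e$ by subtracting the corresponding supporting affine functions. They are closed, convex and nonnegative. Abbreviate $H_e(p_e(x),q_e(x))$ to $H_e(x)$. By (2.2),

$$\Theta(x)-\Theta^*=\sum_iR_i(x),\qquad R_i(x)\triangleq\psi_i(x_i)+\sum_{e\in\mathrm{out}(i)}H_e(x). \tag{2.3}$$

In particular, all $\psi_i$ and $H_e$ vanish at *every* minimizer $z$. For such a $z$ and for $x\in X^\circ$ we define the finite, nonnegative quantities

$$U_e^z(x)=D_e\big(p_e(z),p_e(x)\big),\qquad V_e^z(x)=H_e\big(p_e(z),q_e(x)\big),\qquad \Lambda^z=\sum_e(U_e^z+V_e^z).$$

They measure the errors at the two ends of an edge. For $D_e(p,q)=\frac12\|p-q\|^2$ they equal $\frac12\|p_e(x)-p_e(z)\|^2$ and $\frac12\|q_e(x)-q_e(z)\|^2$. The next lemma is proved in Appendix A.

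**Lemma 2.1** *Let $z$ be a minimizer. Suppose that $e$ is scalar, or that $p_e(z),q_e(z)\in S_e$. Let $y^k\in S_e$.*

*(i) $D_e(p_e(z),y^k)\to0$ if and only if $y^k\to p_e(z)$. Likewise, $H_e(p_e(z),y^k)\to0$ if and only if $y^k\to q_e(z)$.*

*(ii) If either sequence of values in (i) is bounded, then $\{y^k\}$ is bounded.*

*(iii) If $e$ is scalar, then $D_e(a,b)=0$ implies $a=b$.*

# 3 The block minimization method

**Algorithm 3.1**
**Initialization:** Choose $x^0\in X^\circ$.
**Iterative Step:** Given $x^k$, select a block $i(k)$ and set $x^{k+1}=T_{i(k)}x^k$.

The values $\Theta(x^k)$ do not increase. We put

$$G_k=\Theta(x^k)-\Theta(x^{k+1}),\qquad \Delta=\Theta(x^0)-\Theta^*,\qquad K=\Delta+\Lambda^{\hat x}(x^0).$$

Thus $\sum_kG_k\le\Delta$. The first lemma shows that an update passes the error on each adjacent edge from one end to the other, without increasing the total.

**Lemma 3.1** *Let $x\in X^\circ$, $x'=T_ix$, and let $z$ be a minimizer. Then*

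$$\sum_{\mathrm{out}(i)}U_e^z(x')+\sum_{\mathrm{in}(i)}V_e^z(x')+R_i(x')\le\sum_{\mathrm{out}(i)}V_e^z(x)+\sum_{\mathrm{in}(i)}U_e^z(x), \tag{3.1}$$

$$\sum_{\mathrm{out}(i)}D_e\big(p_e(x),p_e(x')\big)\le\Theta(x)-\Theta(x'). \tag{3.2}$$

**Proof:** For $q\in S_e$, the function $H_e(\cdot,q)$ differs from $f_e$ by an affine function. So, for $a\in\overline S_e$ and $p\in S_e$,

$$\langle\nabla_1H_e(p,q),a-p\rangle=H_e(a,q)-H_e(p,q)-D_e(a,p). \tag{3.3}$$

Apply the gradient inequality for $H_e$ at $(p,q)$ to the point $(p_e(z),q_e(z))$, where $H_e$ vanishes. Together with (3.3) this gives

$$\langle\nabla_2H_e(p,q),q_e(z)-q\rangle\le D_e(p_e(z),p)-H_e(p_e(z),q). \tag{3.4}$$

The optimality of $x'$ in block $i$ means that, for every $y$,

$$\psi_i(x_i')-\psi_i(y_i)\le\sum_{\mathrm{out}(i)}\langle\nabla_1H_e(x'),p_e(y)-p_e(x')\rangle+\sum_{\mathrm{in}(i)}\langle\nabla_2H_e(x'),q_e(y)-q_e(x')\rangle .$$

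Take $y=z$. By (3.3), each term of the first sum equals $V_e^z(x)-H_e(x')-U_e^z(x')$. By (3.4), each term of the second is at most $U_e^z(x)-V_e^z(x')$. This proves (3.1).

For (3.2), take $y=x$. Use (3.3) in the first sum, and bound each term of the second by $H_e(x)-H_e(x')$, using convexity. ∎

Inequality (3.1) controls $R_i$ only immediately after block $i$ is updated. To estimate $\Theta$ at a single time, we need $R_i$ before the update as well.

**Lemma 3.2 (The midpoint inequality)** *For $p,a,q,q'\in S_e$,*

$$H_e\Big(p,\frac{q+q'}2\Big)\le H_e(p,q)+H_e(a,q')+D_e(p,a).$$

**Proof:** Let $\bar p=(p+a)/2$ and $\bar q=(q+q')/2$. Then

$$H_e(p,\bar q)+H_e(a,\bar q)-2H_e(\bar p,\bar q)=f_e(p)+f_e(a)-2f_e(\bar p)=D_e(p,a)-2D_e(\bar p,a).$$

Now $H_e(a,\bar q)\ge0$ and $D_e(\bar p,a)\ge 0$. By joint convexity, $2H_e(\bar p,\bar q)\le H_e(p,q)+H_e(a,q')$. The claim follows. ∎

For a run of Algorithm 3.1, set

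$$\Sigma^+=\sum_kR_{i(k)}(x^{k+1}),\qquad\Sigma^-=\sum_kR_{i(k)}(x^k).$$

For each pair $(k,e)$ with $v(e)=i(k)$, set

$$\omega_{k,e}=\inf_{a\in S_e}\Big[H_e\big(a,q_e(x^{k+1})\big)+D_e\big(p_e(x^k),a\big)\Big]\ge0.$$

Call such a pair *answered* if the next update of an end of $e$ is an update of its tail.

**Lemma 3.3** *For every control, $\Sigma^-\le\Sigma^++2\Delta+2\sum_{k,e}\omega_{k,e}$. Moreover, the sum of $\omega_{k,e}$ over the answered pairs is at most $\Sigma^++\Delta$.*

**Proof:** Let $i=i(k)$ and $\bar x=(x^k+x^{k+1})/2$. By block optimality, $\Theta(x^k)-G_k\le\Theta(\bar x)$. The terms of (2.3) that depend on block $i$ are $R_i$ and the $H_e$ with $e\in\mathrm{in}(i)$. Convexity and Lemma 3.2 give

$$R_i(\bar x)\le\tfrac12\big(R_i(x^k)+R_i(x^{k+1})\big),\qquad H_e(\bar x)\le H_e(x^k)+\omega_{k,e}\quad(e\in\mathrm{in}(i)).$$

Consequently

$$R_i(x^k)\le R_i(x^{k+1})+2G_k+2\sum_{\mathrm{in}(i)}\omega_{k,e}.$$

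Summing over $k$ proves the first assertion.

Suppose that $(k,e)$ is answered at step $\tau$. Then $p_e(x^\tau)=p_e(x^k)$ and $q_e(x^{\tau+1})=q_e(x^{k+1})$. The choice $a=p_e(x^{\tau+1})$ shows that

$$\omega_{k,e}\le H_e(x^{\tau+1})+D_e\big(p_e(x^\tau),p_e(x^{\tau+1})\big).$$

The map $(k,e)\mapsto(\tau,e)$ is one-to-one, and $e\in\mathrm{out}(i(\tau))$. By (2.3) and (3.2), the sum over answered pairs is at most $\sum_\tau\big(R_{i(\tau)}(x^{\tau+1})+G_\tau\big)$. ∎

**Lemma 3.4** *Let $x^k\in X^\circ$. Suppose that $\{\Lambda^{\hat x}(x^k)\}$ is bounded and that $\Theta(x^k)\to\Theta^*$. Then there is a minimizer $z$ with $\liminf\Lambda^z(x^k)=0$. If, for this $z$, $\Lambda^z(x^k)\to0$, then $x^k\to z$.*

**Proof:** By Lemma 2.1(ii) and Assumption 2.1, $\{x^k\}$ is bounded. Let $z$ be a cluster point. It is a minimizer, because $\Theta$ is lower semicontinuous.

Consider a nonscalar edge, and let $\hat p=p_e(\hat x)$. Choose $r>0$ so that the closed ball of radius $r$ about $\hat p$ lies in $S_e$. For $\|a\|\le r$ and $y\in S_e$,

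$$0\le D_e(\hat p+a,y)=D_e(\hat p,y)+f_e(\hat p+a)-f_e(\hat p)-\langle\nabla f_e(y),a\rangle .$$

Hence $r\|\nabla f_e(y)\|\le D_e(\hat p,y)+\text{const}$. The right side is bounded for $y=p_e(x^k)$ and for $y=q_e(x^k)$. Essential smoothness now gives $p_e(z),q_e(z)\in S_e$.

Thus Lemma 2.1(i) applies to $z$ on every edge. Together with Assumption 2.1, it yields both assertions. ∎

# 4 The main results

Assumptions 2.1–2.3 are in force throughout this section.

## 4.1 The case in which the control is cyclic

The numbering of the blocks is arbitrary. It need bear no relation to the directions of the edges.

**Theorem 4.1** *Let $i(k)=(k \bmod m)+1$. Then the sequence generated by Algorithm 3.1 converges to a minimizer of $\Theta$, and*

$$\sum_{n=1}^\infty\big(\Theta(x^{nm})-\Theta^*\big)\le4K. \tag{4.1}$$

*In particular, $\Theta(x^{nm})-\Theta^*$ is at most $4K/n$ and is $o(1/n)$.*

**Proof:** Under cyclic control the two ends of each edge are updated alternately. Let $z$ be a minimizer. At time $k$, charge the edge $e$ with $V_e^z(x^k)$ if its tail is the next end to be updated, and with $U_e^z(x^k)$ otherwise. Let $L_k^z$ be the total charge.

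Step $k$ changes only the charges of edges adjacent to $i(k)$. Their old sum is the right side of (3.1), and their new sum is formed by the first two terms on the left. Therefore

$$L_{k+1}^z+R_{i(k)}(x^{k+1})\le L_k^z\le\Lambda^z(x^k). \tag{4.2}$$

Taking $z=\hat x$ gives $\Sigma^+\le\Lambda^{\hat x}(x^0)$. Every pair is answered, so Lemma 3.3 gives $\Sigma^-\le3\Sigma^++4\Delta$.

Consider the terms of (2.3) at the end of sweep $n\ge1$. Each $\psi_i$ has the value it had just after block $i$ was updated in sweep $n$. If $v(e)<u(e)$, then $H_e$ has the value it had just after the update of $u(e)$ in sweep $n$. If $u(e)<v(e)$, it has the value it will have just before the update of $u(e)$ in sweep $n+1$. So the series in (4.1) is at most

$$\Sigma^++\Sigma^-\le4\Sigma^++4\Delta\le4K.$$

Its terms do not increase, and the two rate statements follow.

Each value of $U_e^z$ is a charge just after the tail update that produces it. Each value of $V_e^z$ is a charge just after the head update that produces it. By (4.2),

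$$U_e^z(x^{l})\le\Lambda^z(x^k)\quad\text{and}\quad V_e^z(x^{l})\le\Lambda^z(x^k)\qquad\text{for } l\ge k+m. \tag{4.3}$$

With $z=\hat x$, this verifies the hypotheses of Lemma 3.4. For the minimizer $z$ supplied by that lemma, (4.3) turns $\liminf\Lambda^z(x^k)=0$ into $\Lambda^z(x^k)\to0$. Hence $x^k\to z$. ∎

**Remark 4.1** Take $m=2$, let the $\phi_i$ be indicator functions, and direct all edges the same way. This gives Theorem 3.1 of [6] for separable, jointly convex distances with twice continuously differentiable kernels and iterates in the open zones.

The order $1/n$ of the uniform bound is optimal already in that case. Take $D=\frac12\|p-q\|^2$ and two lines through the origin at an acute angle $\theta$, with $\sin^2\theta=1/(2n)$. Start from unit vectors at that angle. Then $K\le2$, while

$$\Theta(x^{2n})=\tfrac12\sin^2\theta\,\cos^{4n-2}\theta\ge\frac1{4en}.$$

## 4.2 The case in which the control is random

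The supermartingale argument below follows the usual pattern for randomized block methods; see Combettes and Pesquet [8] and also [14].

**Theorem 4.2** *Let the $i(k)$ be independent, with $\mathrm{Prob}(i(k)=i)=\pi_i>0$. Put $\rho=\pi_{\max}/\pi_{\min}$. Then $\{x^k\}$ converges almost surely to a minimizer of $\Theta$, and*

$$\sum_{k=0}^\infty\mathbb E\big[\Theta(x^k)-\Theta^*\big]\le\frac{6\rho^2K}{\pi_{\min}}. \tag{4.4}$$

*In particular, uniform selection gives $\mathbb E[\Theta(x^k)]-\Theta^*\le6mK/(k+1)$.*

**Proof:** For a minimizer $z$, let

$$W^z=\sum_e\Big(\frac{U_e^z}{\pi_{u(e)}}+\frac{V_e^z}{\pi_{v(e)}}\Big),\qquad\text{so that}\quad\Lambda^z\le W^z\le\Lambda^z/\pi_{\min}.$$

By (3.1),

$$\pi_i\big(W^z(T_ix)-W^z(x)\big)\le\sum_{\mathrm{out}(i)}(V_e^z-U_e^z)(x)+\sum_{\mathrm{in}(i)}(U_e^z-V_e^z)(x)-R_i(T_ix).$$

When we sum over $i$, the edge terms cancel. Thus

$$\mathbb E\big[W^z(x^{k+1})\mid i(0),\dots,i(k-1)\big]\le W^z(x^k)-\sum_iR_i(T_ix^k). \tag{4.5}$$

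It follows that $\mathbb E\Sigma^+\le\pi_{\max}W^{\hat x}(x^0)\le\rho\Lambda^{\hat x}(x^0)$.

The number $\omega_{k,e}$ is determined by $i(0),\dots,i(k)$. Given these choices, the pair $(k,e)$ is answered with probability

$$\frac{\pi_{u(e)}}{\pi_{u(e)}+\pi_{v(e)}}\ge\frac1{1+\rho}.$$

Lemma 3.3 therefore gives

$$\mathbb E\Sigma^-\le\mathbb E\Sigma^++2\Delta+2(1+\rho)(\mathbb E\Sigma^++\Delta)\le6\rho^2K.$$

Since $i(k)$ is independent of $x^k$, we have $\mathbb E R_{i(k)}(x^k)\ge\pi_{\min}\mathbb E[\Theta(x^k)-\Theta^*]$. This proves (4.4). In particular, $\Theta(x^k)\to\Theta^*$ almost surely.

By (4.5), $W^z(x^k)$ is a nonnegative supermartingale, so it converges almost surely for each fixed minimizer $z$. Now $W^z(x)$ is the sum of a function of $z$ alone and a function that is affine in $z$. Choose finitely many minimizers whose affine hull contains all the others. Outside a single null set, $W^z(x^k)$ converges for these, and hence for every minimizer.

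On such a sample path, Lemma 3.4 supplies a minimizer $z$ for which the limit is zero. Therefore $x^k\to z$. ∎

## 4.3 The case in which the control is almost cyclic

One might expect that bounded gaps between visits would be enough. They are not, even for a consistent polyhedral problem. We write $KL(a,b)=a\log(a/b)+b-a$.

**Theorem 4.3** *There is a problem (2.1) with four blocks and scalar edges, in which the $\phi_i$ are indicator functions of polyhedra and Assumptions 2.1–2.3 hold, with the following property. The minimum $\Theta^*=0$ is attained in $X^\circ$. Yet, for some starting point and some control that visits every block in any $200$ consecutive steps, $\{x^k\}$ converges to a point that is not a minimizer.*

**Proof:** Read indices modulo $3$, and put $\ell_j(y)=2y_j-4y_{j+1}+y_{j+2}$. The central block is $(y,s)\in R^3\times R$, constrained to

$$\Omega=\{(y,s)\mid s\ge1+\ell_j(y),\ j=1,2,3\}.$$

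For $j=1,2,3$, the $j$th outer block is $(t_j,\sigma_j)$, constrained to $\sigma_j=0$. On the constraint set let

$$\Theta=\sum_{j=1}^3\Big(KL(y_j,t_j)+\tfrac16(s-\sigma_j)^2\Big)=\sum_{j=1}^3KL(y_j,t_j)+\tfrac12s^2 .$$

This vanishes at $y=t=(1,1,1)$, $s=0$. Updating the $j$th outer block sets $t_j=y_j$.

The central update has $y>0$, because the entropy has infinite slope at zero. Its Karush–Kuhn–Tucker conditions give $s\ge0$ and

$$y_j=t_je^{-s\eta_j},$$

where $\eta$ is a convex combination of the gradients of those $\ell_l$ that are largest at $y$.

Suppose that all $t_j\le e^{-12}$. Comparison with the choice $y=t$ gives $s\le1.1$. Then $y_j\le e^{4.4}t_j<e^{-7}$, so the constraints force $s\ge0.9$.

Suppose also that $\log(t_{j+1}/t_{j+2})\ge9$ for some $j$. Since $\eta_{j+1}-\eta_{j+2}\le6$, we obtain $\log(y_{j+1}/y_{j+2})\ge2.4>\log6$. Hence

$$\ell_{j+1}(y)-\ell_{j+2}(y)=5y_j+y_{j+1}-6y_{j+2}>0.$$

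So $\ell_{j+2}$ is not among the largest, and $1\le\eta_j\le2$. A central update followed by an update of the $j$th outer block thus lowers $\log t_j$ by an amount in $[0.9,2.2]$. It leaves $t_{j+1}$ and $t_{j+2}$ unchanged.

Start with $\log t=(-12,-24,-36)$, $y=t$ and $s=2$. In phase $r=1,2,\dots$, take $j\equiv r$ and repeat this pair of updates until $\log t_j\le-12(r+3)$. By induction, at the start of phase $r$,

$$-12(r+l)-3<\log t_{j+l}\le-12(r+l),\qquad l=0,1,2.$$

Both suppositions therefore hold throughout the phase. It ends after at most $40$ pairs of updates, which gives the stated bound on the gaps.

Finally, $t\to0$, $y\to0$ and $s=1+\max_l\ell_l(y)\to1$. At the limit, $\Theta=1/2$. ∎

# 5 Multiprojection algorithms

## 5.1 Mixed and randomized projections

Let $\Omega$ be a closed convex set, and split $\{1,\dots,I\}$ into two index sets $I_1$ and $I_2$. Consider, on $\Omega$, the proximity function

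$$F(x)=\sum_{i\in I_1}\inf_{p\in C_i}D_{f_i}(p,x)+\sum_{i\in I_2}\inf_{p\in C_i}D_{f_i}(x,p).$$

Take a central block $x\in\Omega$ and outer blocks $p_i\in C_i$. Direct the edges towards the center for $i\in I_1$ and away from it for $i\in I_2$. Then $F$ is the infimum of $\Theta$ over the outer blocks, and Assumption 2.1 holds automatically. Theorems 4.1 and 4.2 give the following.

**Corollary 5.1** *Under Assumptions 2.2 and 2.3, the central block converges to a minimizer of $F$ on $\Omega$ under cyclic control. It does so almost surely under the random control of Theorem 4.2.*

With cyclic control and $I_1$ or $I_2$ empty, these are Algorithms 4.1–4.4 of [6]. With random control, each step either recomputes $x$ from the stored projections or renews a single projection.

## 5.2 The sequential algorithm

For a class of distances singled out in [6, Section 4.1], we can renew the projections in a fixed order and recompute $x$ after each one. Theorem 4.1 does not cover this schedule, since the central block is visited several times in a sweep.

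Let $g_1,\dots,g_J$ be scalar kernels. Let $w_{ij}\ge0$ with $\sum_iw_{ij}=1$, and put

$$D_i(p,x)=\sum_{j:\,w_{ij}>0}w_{ij}D_{g_j}(p_j,x_j).$$

We regard $C_i$ as a closed convex set in the coordinates with $w_{ij}>0$. Let $P_i(x)$ minimize $D_i(\cdot,x)$ over $C_i$. There is no constraint $\Omega$. Partition the indices $i$ into $r$ groups.

**Algorithm 5.1**
**Initialization:** Choose $p_i\in C_i$ in the open zones.
**Iterative Step:** Set $x_j^k=\sum_iw_{ij}p_{ij}$ for all $j$. Replace $p_i$ by $P_i(x^k)$ for the indices $i$ in group $(k\bmod r)+1$.

For $r=1$ this is iteration (4.6) of [6], and for $r=I$ it is a row-action method. With the entropy kernel and the sets of emission tomography, it is the incremental EM method [16, 12].

**Theorem 5.1** *Suppose that each $P_i$ maps the open zones into the open zones. Suppose also that $\sum_iD_i(p_i,x)$ attains its minimum over $p_i\in C_i$ and $x$. Then the sequence $\{x^k\}$ of Algorithm 5.1 converges to a minimizer of $F(x)=\sum_i\inf_{p\in C_i}D_i(p,x)$.*

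**Proof:** Each group is an outer block. Each pair $e=(i,j)$ with $w_e=w_{ij}>0$ is a scalar edge from the group $u(e)$ containing $i$ to the central block. Assumptions 2.1–2.3 hold, and every step of the algorithm is a block minimization.

Fix a minimizer $z$ of $\Theta$, and write $z_e=p_e(z)$. Let $E_j$ be the set of edges with second index $j$.

*Step 1: an inequality for one coordinate.* Take $\sigma_e\in S_e$ for $e\in E_j$, and let $\bar\sigma=\sum_{E_j}w_e\sigma_e$. The central block is unconstrained, so (2.2) gives $\sum_{E_j}\beta_e=0$. Therefore $\sum_{E_j}\nabla_2H_e(\sigma_e,\bar\sigma)=0$. Summing (3.4), we obtain

$$\sum_{e\in E_j}H_e(z_e,\bar\sigma)\le\sum_{e\in E_j}D_e(z_e,\sigma_e). \tag{5.1}$$

By Lemma 2.1(i) and lower semicontinuity, (5.1) remains true when some of the $\sigma_e$ equal $z_e$.

*Step 2: rearrangement.* Let $p_e^n$ be the value on edge $e$ after the $n$th update of its group. The coordinate of $x$ used in that update is

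$$q_e^n=\sum_{c\in E_j,\ u(c)<u(e)}w_c\,p_c^{n}+\sum_{c\in E_j,\ u(c)\ge u(e)}w_c\,p_c^{n-1},\qquad e\in E_j. \tag{5.2}$$

Thus each stored value is read once by each group. For Euclidean incremental methods, a related cyclic accounting appears in [13].

Fix $N\ge1$. Define $\tilde q_e^n$ for $0\le n\le N+1$ by (5.2), with $p_c^{-1}$ and $p_c^{N+1}$ replaced by $z_c$. Let $\sigma_c^0\ge\dots\ge\sigma_c^{N+1}$ be the decreasing rearrangement of the list $(p_c^0,\dots,p_c^N,z_c)$. Put $\bar\sigma_j^n=\sum_{c\in E_j}w_c\sigma_c^n$.

The vector $(\tilde q_e^n)_n$ is a weighted average of permutations of these lists. For every $l$, the sum of its $l$ largest entries is therefore at most that of $(\bar\sigma_j^n)_n$, and the two total sums agree. Under these conditions, the sum of a convex function over the first vector is at most its sum over the second [11, Theorem 108]. Applying this to $H_e(z_e,\cdot)$, and then using (5.1), we get

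$$\sum_{n=0}^{N+1}\sum_eH_e(z_e,\tilde q_e^n)\le\sum_{n=0}^{N+1}\sum_j\sum_{e\in E_j}H_e(z_e,\bar\sigma_j^n)\le\sum_{n=0}^{N}\sum_eD_e(z_e,p_e^n). \tag{5.3}$$

We have $\tilde q_e^n=q_e^n$ for $1\le n\le N$, and also for $n=N+1$ when $u(e)=1$. The remaining terms on the left of (5.3) are nonnegative and may be dropped.

Let $R_l^n$ be the value of $R_l$ just after the $n$th update of group $l$. By (3.1),

$$\sum_{\mathrm{out}(l)}D_e(z_e,p_e^n)+R_l^n\le\sum_{\mathrm{out}(l)}H_e(z_e,q_e^n).$$

Combining this with (5.3) and cancelling gives

$$\sum_{n=1}^N\sum_{l=1}^rR_l^n+\sum_{\mathrm{out}(1)}D_e(z_e,p_e^{N+1})\le\sum_eD_e(z_e,p_e^0). \tag{5.4}$$

Any iteration may serve as the initial one, with the next group relabelled as group $1$.

*Step 3: convergence.* Apply (5.4) from each of the first $r$ iterations. By Lemma 2.1(ii), all iterates are bounded. Also $R_l^n\to0$.

By (3.2), $D_e(p_e^{n-1},p_e^n)\to0$. Lower semicontinuity and Lemma 2.1(iii) then give $p_e^n-p_e^{n-1}\to0$. So successive differences of the full iterates tend to zero. It follows from lower semicontinuity that every $R_l$ vanishes at each cluster point. By (2.3), each cluster point is a minimizer.

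Take $z$ to be a cluster point. For each group there are arbitrarily late iterations, just before that group is updated, at which the iterate is arbitrarily close to $z$. Starting (5.4) at these iterations makes its right side arbitrarily small, by Lemma 2.1(i). Hence $D_e(z_e,p_e^n)\to0$ and $p_e^n\to z_e$ for every $e$. The averages $x^k$ then converge to the central block of $z$, which minimizes $F$. ∎

We do not know whether Theorem 5.1 extends to unrelated kernels $g_{ij}$, or to a general constraint set $\Omega$.

# 6 Appendix A: Extended distances at a minimizer

We prove Lemma 2.1. Drop the index $e$, and put $p=p_e(z)$. The functions $D(p,\cdot)$ and $H(p,\cdot)$ are closed, convex, nonnegative and finite on $S$. They vanish at $p$ and at $q_e(z)$, respectively.

Both are continuous at these points relative to $S$. This is clear at an interior point. In the scalar case it holds because a closed convex function is continuous along segments [19, Corollary 7.5.1].

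A closed convex function with a unique minimizer has bounded level sets, and all its minimizing sequences converge to that minimizer [19, Corollaries 8.7.1 and 27.2.2]. For (i) and (ii) it thus suffices to show that each function has only one zero. Otherwise its zero set, being convex, would contain a nondegenerate segment in $S$.

For $D(p,\cdot)$ this is impossible, because $D(p,q)>0$ for $q\in S$, $q\ne p$. In the scalar case this argument applies to every $p\in\overline S$, which proves (iii).

Now suppose that $H(p,q)=0$ for all $q$ in a segment in $S$. For each such $q$, the point $p$ minimizes $H(\cdot,q)$. It therefore minimizes $f-\langle\nabla f(q)+\alpha,\cdot\rangle$ over $\overline S$. If $p\in S$, then $\nabla f(q)=\nabla f(p)-\alpha$ on the whole segment. This contradicts the injectivity of $\nabla f$.

It remains to consider a scalar kernel with $p$ an endpoint of $S$, say the left one. The minimizing property gives $f'(p+)\ge f'(q)+\alpha>-\infty$.

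The function $h=1/f''$ is concave, as observed by Bauschke and Borwein [1]. Indeed,

$$\frac{a^2}{h(q)}=\lim_{t\to0}\frac{2D(q+ta,q)}{t^2}$$

is jointly convex in $(q,a)$. Convexity between $(q_0,h(q_0))$ and $(q_1,h(q_1))$ gives $h\big(\frac{q_0+q_1}2\big)\ge\frac{h(q_0)+h(q_1)}2$, and $h$ is continuous.

On our segment, $0=\nabla_2H(p,q)=(q-p)/h(q)-\beta$. Thus $\beta>0$ and $h(q)=(q-p)/\beta$ there. By concavity, $h(s)\le(s-p)/\beta$ on all of $S$. Hence $f''(s)\ge\beta/(s-p)$, which forces $f'(p+)=-\infty$. This contradiction completes the proof. ∎

# References

[1] Bauschke, H.H. and Borwein, J.M. (2001) Joint and separate convexity of the Bregman distance, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 23–36.

[2] Bauschke, H.H., Combettes, P.L. and Noll, D. (2006) Joint minimization with alternating Bregman proximity operators, *Pacific Journal of Optimization*, **2**: 401–424.

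[3] Beck, A. and Tetruashvili, L. (2013) On the convergence of block coordinate descent type methods, *SIAM Journal on Optimization*, **23**: 2037–2060.

[4] Bertsekas, D.P. and Tsitsiklis, J.N. (1989) *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall.

[5] Bolte, J. and Pauwels, E. (2022) Curiosities and counterexamples in smooth convex optimization, *Mathematical Programming*, **195**: 553–603.

[6] Byrne, C. and Censor, Y. (1999) Proximity function minimization using multiple Bregman projections, with applications to entropy optimization and Kullback–Leibler distance minimization, manuscript of June 7, 1999.

[7] Chen, H., Fan, J. and So, A.M.-C. (2026) A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536.

[8] Combettes, P.L. and Pesquet, J.-C. (2015) Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, *SIAM Journal on Optimization*, **25**: 1221–1248.

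[9] Csiszár, I. and Tusnády, G. (1984) Information geometry and alternating minimization procedures, *Statistics and Decisions*, Supplement Issue No. 1, 205–237.

[10] Eggermont, P.P.B. and LaRiccia, V.N. (1998) On EM-like algorithms with EM-like properties for smoothed minimum distance estimation, Technical Report, University of Delaware.

[11] Hardy, G.H., Littlewood, J.E. and Pólya, G. (1952) *Inequalities*, Second Edition, Cambridge University Press.

[12] Hsiao, I.-T., Rangarajan, A. and Gindi, G. (2002) A provably convergent OS-EM like reconstruction algorithm for emission tomography, *Proceedings of SPIE*, **4684**: 10–19.

[13] Huang, X., Yuan, K., Mao, X. and Yin, W. (2021) An improved analysis and rates for variance reduction under without-replacement sampling orders, *Advances in Neural Information Processing Systems*, **34**.

[14] Latafat, P., Themelis, A., Ahookhosh, M. and Patrinos, P. (2022) Bregman Finito/MISO for nonconvex regularized finite sum minimization without Lipschitz gradient continuity, *SIAM Journal on Optimization*, **32**: 2230–2262.

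[15] Léger, F. and Aubin-Frankowski, P.-C. (2023) Gradient descent with a general cost, arXiv:2305.04917.

[16] Neal, R.M. and Hinton, G.E. (1998) A view of the EM algorithm that justifies incremental, sparse, and other variants, in: *Learning in Graphical Models*, Kluwer, 355–368.

[17] Noll, D. (2025) Alternating Bregman projections and convergence of the EM algorithm, preprint.

[18] Pauwels, E. (2023) On the nature of Bregman functions, arXiv:2302.02689.

[19] Rockafellar, R.T. (1970) *Convex Analysis*, Princeton University Press.

[20] Tseng, P. (2001) Convergence of a block coordinate descent method for nondifferentiable minimization, *Journal of Optimization Theory and Applications*, **109**: 475–494.

[21] Xu, Y. and Yin, W. (2013) A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion, *SIAM Journal on Imaging Sciences*, **6**: 1758–1789.
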